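# Polynomial-time estimation in high-dimensional mixtures of low-rank regressions with arbitrary diagonal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixture of at most $K$ Gaussian regressions with $n$ subjects, $q$ responses, coefficient matrices of total rank $R$, and an unknown diagonal covariance matrix in each cluster. We estimate the mean and standard deviation of every observed response, given the unobserved cluster of its subject. Our estimator has a Hellinger-type loss, summed over the $nq$ entries, of at most $CK^5\log^3(n+q)\,(R+K)(n+q)$. Its only inputs are the responses and $K$. In exact arithmetic and with high probability, its running time is polynomial in $n$, $q$, $K$ and the logarithm of the dynamic range. Nothing is assumed about the design, the proportions, the separation of the clusters, or the sizes of the coefficients and variances. When $q\ge n$, and the ranks are nonzero and attainable under the design, the bound is minimax up to a factor of order $K^5\log^3(n+q)$. This holds even against estimators that know the clusters, the covariances and the relevant variables.

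## 1. Introduction

In a mixture of multivariate regressions, subject $i\in\{1,\dots,n\}$ belongs to an unobserved cluster $k(i)\in\{1,\dots,K\}$, and

$$y_i=\beta_{k(i)}x_i+\epsilon_i,\qquad \epsilon_i\sim N_q(0,\Sigma_{k(i)}),\tag{1}$$

with $x_i\in\mathbb R^p$ and independent errors. We are interested in the case where $p$ and $q$ are both large, the $\beta_k$ have low rank, and the $\Sigma_k$ are diagonal and unknown.

For one cluster and a scalar covariance, thresholding singular values is both fast and optimal; see Bunea, She and Wegkamp [1] and Giraud [9]. Variable selection is added in [2]. Devijver [4] extends joint rank and variable selection to model (1), with an oracle inequality for a penalized likelihood estimator over bounded parameter sets.

Two questions remain in the regime that motivates [4], where both $p$ and $q$ exceed $n$. First, that inequality controls a bounded loss by a term of order at least $q/n$, so it does not show what can be estimated there. Second, it concerns global likelihood maximizers, which the EM algorithm is not known to find.

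The obstacle to computation is that the precision of each response depends on the hidden cluster. Take two clusters and two blocks of responses, with standard deviations

$$\begin{pmatrix}1&\varsigma\\ \varsigma&1\end{pmatrix},\qquad \varsigma\ll1 .$$

No rescaling of responses and subjects makes this noise homogeneous, because the cross ratio $\varsigma^{-2}$ is invariant. One would like to fit the clusters separately. But their variances may be hidden under a much larger signal, and one misclassified subject can dominate the residual variance of its group. With more clusters, the difference between two of them may also be hidden under the noise of a third.

Earlier efficient methods do not address this situation.

- Heteroskedastic PCA [16] estimates a singular subspace under an incoherence condition.
- Leeb and Romanov [13] whiten with a covariance common to all subjects.
- The closest works are those of Landa and Kluger [11] and Landa et al. [12]. They learn one factor per row and one per column, which equalizes average variances but leaves the above cross ratio unchanged.
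- Woodruff and Yasuda [15] handle entrywise weights of low rank, but the weights must be known.
- Chen et al. [3] learn mixtures of low-rank models under a Gaussian design, balanced proportions and incoherence.

We know of no earlier polynomial-time estimator that is consistent at the noise level of each entry, uniformly over model (1), even with two clusters of rank one.

In this paper we construct such an estimator, with a running time that is polynomial in the number of clusters too. For $q\ge n$, its average loss per entry is at most of order

$$K^5\log^3(n+q)\,\frac{R+K}{n},\qquad R=\sum_k\operatorname{rank}\beta_k ,$$

whatever the design and the variances. A lower bound shows that knowing the relevant variables can gain at most a factor of order $K^5\log^3(n+q)$ in this regime, for nonzero ranks attainable under the design.

The result is in-sample, and it assumes exactly low ranks. It is not a bound on the joint conditional density studied in [4]. We do not claim optimality for sparse models with $n\gg q$, or for the powers of $K$ and of the logarithm.

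The procedure rescales a group of subjects until its ridge leverages are balanced. It then removes the large singular values, splits the group according to the sizes of the residuals, and starts again. Several ingredients have a history. Balancing leverages through a determinant comes from Forster [6] and Hardt and Moitra [10], and resolvent diagonals are used to equalize noise in [11]. Moitra and Valiant [14] alternate normalization and partial clustering. Our splitting rule is a version of that of Ester et al. [5].

The analysis rests on two facts. Balancing exposes the rescaled noise levels of *every* group, however it mixes the clusters. Moreover, if many entries of a subgroup are fitted too coarsely, then passing to that subgroup removes more than half of some true cluster. The depth of the recursion is therefore $O(K\log n)$, regardless of how many orders of magnitude the variances span.

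Section 2 describes the model and the procedure. Section 3 states the risk bounds, and Section 4 gives applications. The proofs of the two theorems are in Section 5.

## 2. The model and the procedure

For a matrix $A$, we write $A_{S,H}$ for the submatrix with rows $S$ and columns $H$, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. The absolute value $|A|$ and the product $A\circ A'$ are entrywise. The letter $C$ denotes absolute constants. We assume $n,q\ge2$ and set $L=\log(n+q)>1$.

### 2.1. Mixture model

Let $Y$ be the $q\times n$ matrix of responses, with rows indexed by $z$ and columns by $i$.

**Assumption (M).** We have $Y=M+\sigma\circ E$, where:

- $E$ has independent $N(0,1)$ entries;
- $M$ has rank at most $R$;
- $\sigma$ has positive entries, and the columns can be partitioned into clusters $\mathcal C_1,\dots,\mathcal C_K$, possibly empty, such that $\sigma$ has rank one on each nonempty cluster.

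Conditionally on the design and the labels, model (1) satisfies (M). Indeed, take $M_{\cdot i}=\beta_{k(i)}x_i$, $\sigma_{zi}^2=[\Sigma_{k(i)}]_{zz}$ and $R=\sum_k\operatorname{rank}\beta_k$.

The procedure uses only $Y$ and $K$. Ties are broken by any fixed rule.

### 2.2. Fit of a group

The *leverages* of the rows of a matrix $A$ are the diagonal entries of $AA^t(I+AA^t)^{-1}$. The leverages of its columns are those of the rows of $A^t$.

Let $C_0$ be the absolute constant of Lemma 5.1. For a nonempty set $G$ of $g$ subjects, put

$$\varepsilon=\frac1{4096\,C_0KL},\qquad \omega=\frac{\varepsilon}{q\vee g}.$$

The *target* of a row is $\omega g$, and the target of a column is $\omega q$. Both are at most $\varepsilon$.

- **Balancing.** Let $A_{zi}=w_zv_iY_{zi}$ for $i\in G$, starting from $w_z=1/\max|Y|$ and $v_i=1$. While some row or column with target $\tau$ has leverage $\lambda\notin[\tau/2,2\tau]$, multiply its weight by $\sqrt{\tau(1-\lambda)/(\lambda(1-\tau))}$.
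- **Rank selection.** Write $A=\hat A+P$, where $\hat A$ is the part of the singular value decomposition with singular values larger than $1$.
- **Noise levels.** Let $\Gamma$ be a best approximation of $|P|$ of rank at most $K$ in Frobenius norm, and set $\hat s=\sqrt{\pi/(2\omega)}\,|\Gamma|$.

The *fit* of $G$ consists of

$$u_{zi}=\frac{\sqrt\omega}{w_zv_i},\qquad \hat M^G_{zi}=\frac{\hat A_{zi}}{w_zv_i},\qquad \hat\sigma^G_{zi}=u_{zi}\hat s_{zi}.$$

We call $u_{zi}$ the *resolution* of the fit at $(z,i)$. The *direction* of subject $i$ is the nonnegative unit vector $e_i=\hat s_{\cdot i}/\|\hat s_{\cdot i}\|$. If $\hat s_{\cdot i}=0$, we take $e_i=q^{-1/2}(1,\dots,1)^t$.

### 2.3. The collection of groups

Set $T=K(1+\lfloor\log_2n\rfloor)+1$. Given a nonempty set $W$ of subjects and a radius $\eta$, put $\nu=|W|/(2K)$. We grow a tree with root $W$, up to depth $T$. The children of a node $G$ are obtained as follows.

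- Fit $G$, and measure distances between its subjects by $\|e_i-e_{i'}\|$.
- Call a subject *central* if at least $\nu$ subjects of $G$, itself included, lie within $2\eta$ of it.
- Join two central subjects if they lie within $2\eta$ of each other.
- Keep as children the connected components of size at least $\nu$ and diameter at most $8K\eta$.

The radius is *successful* if the tree has a node at depth $T$. The radius $1$ is always successful, since $W$ is then its own child.

Start with $W=\{1,\dots,n\}$, and repeat the following round until $W$ is empty.

1. Find the smallest successful radius in $\{2^{-j}:0\le j\le\lceil\log_2q\rceil\}$.
2. Choose a branch $W=G_0\supset G_1\supset\dots\supset G_T$ of its tree.
3. Store the fits of $G_0,\dots,G_{T-1}$, and remove $G_T$ from $W$.

Finally, for each entry $(z,i)$, consider the stored groups that contain $i$. Take $(\hat M_{zi},\hat\sigma_{zi})$ from the one with the smallest resolution $u_{zi}$.

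## 3. Risk bounds

### 3.1. The loss

We measure each entry on its own noise scale:

$$\ell=\sum_{z=1}^q\sum_{i=1}^n\ 1\wedge\frac{(\hat M_{zi}-M_{zi})^2+(\hat\sigma_{zi}-\sigma_{zi})^2}{\sigma_{zi}^2}.$$

Up to absolute constants, each term is the squared Hellinger distance between $N(\hat M_{zi},\hat\sigma_{zi}^2)$ and $N(M_{zi},\sigma_{zi}^2)$. The trivial choice $\hat M=Y$ has loss of order $nq$.

The truncation cannot be dropped, even for $K=R=1$. Draw a row uniformly at random, and give it independent $N(0,1-\varsigma^2)$ means and standard deviation $\varsigma$. Give the other rows mean $0$ and standard deviation $1$. Then $Y$ is standard Gaussian whichever row was drawn. The posterior expectation of $(\hat M_{zi}-M_{zi})^2/\sigma_{zi}^2$ is at least

$$\Big(1-\frac1q\Big)\hat M_{zi}^2+\frac{(\hat M_{zi}-(1-\varsigma^2)Y_{zi})^2}{q\varsigma^2}.$$

Minimizing over $\hat M_{zi}$ and letting $\varsigma\to0$ shows that the untruncated minimax risk is at least $n(q-1)$.

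### 3.2. Main theorem

**Theorem 3.1.** *Under Assumption (M), the procedure terminates almost surely. With probability at least $1-(n+q)^{-2}$,*

$$\ell\le C\,K^5\log^3(n+q)\,(R+K)(n+q),\tag{2}$$

*and the number of exact arithmetic operations and singular value decompositions is bounded by a fixed polynomial in $n$, $q$, $K$ and $\log\chi$, where $\chi=1\vee(\max|Y|/\min\sigma)$. The bound (2) also holds in expectation.*

The dynamic range $\chi$ affects only the running time. By comparison, the penalty of [4] grows logarithmically with the bounds on the variances and coefficients. The usual analysis of an unweighted truncated singular value decomposition pays the full ratio $\max\sigma^2/\min\sigma^2$ in our loss.

### 3.3. Lower bound

**Theorem 3.2.** *In model (1), fix any design, any labels and any set $J$ of predictors, and let $\Sigma_k=I_q$. Let $d_k$ be the rank of the design restricted to $J$ and to cluster $k$, and fix integers $0\le R(k)\le d_k\wedge q$. Every estimator, even one that knows all these quantities, satisfies*

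$$\sup\ \mathbb E\,\ell\ \ge\ \frac1{32}\sum_{k=1}^KR(k)\,(q+d_k).$$

*The supremum is over matrices $\beta_k$ of rank at most $R(k)$ whose columns vanish outside $J$.*

If $q\ge n$ and every $R(k)\ge1$, then $(R+K)(n+q)\le4q\sum_kR(k)$. The two theorems therefore match up to $CK^5L^3$, for every such design and support. This explains why the procedure can afford to ignore the design in this regime.

If $d_k=|\mathcal C_k|$ for all $k$ and the ranks are equal and nonzero, the theorems match up to $CK^6L^3$ for all $n$ and $q$.

## 4. Applications

### 4.1. Clustering

Theorem 3.1 does not need identifiable labels. When the covariances are separated, it also recovers most labels, however large the signal is. For nonnegative vectors, define the metric

$$d(a,b)^2=\sum_z\Big(\frac{a_z-b_z}{a_z+b_z}\Big)^2,\qquad 0/0=0.$$

**Corollary 4.1.** *In model (1), suppose that the vectors of standard deviations of distinct clusters are at $d$-distance at least a known $\Delta>0$. From $\hat\sigma$, one can compute in polynomial time a labelling that, up to a permutation, is wrong for at most $363\,\ell/\Delta^2$ subjects.*

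*Proof.* We use greedy clustering, as in [7]. Put $\theta=\Delta/11$, and call $i$ accurate if $d(\hat\sigma_{\cdot i},\sigma_{\cdot i})\le\theta$. Since $\sum_id(\hat\sigma_{\cdot i},\sigma_{\cdot i})^2\le\ell$, the number $b$ of inaccurate subjects is at most $121\ell/\Delta^2$.

Measure distances between subjects through $\hat\sigma$, and repeat the following step $K$ times, or until no subject is left. Choose an unlabelled subject whose ball of radius $2\theta$ contains the most unlabelled subjects. Give a new label to all unlabelled subjects within $4\theta$ of it.

Accurate subjects are within $2\theta$ of each other in the same cluster, and at least $9\theta$ apart otherwise. So each step labels accurate subjects from at most one cluster. If the small ball contains an unlabelled accurate subject, the step labels all remaining accurate subjects of that cluster.

Otherwise, call the step wasted. By the greedy choice, its small ball then consumes at least as many inaccurate subjects as any one cluster has accurate subjects left. Wasted steps therefore label at most $b$ accurate subjects in total. At the end there are no more unfinished clusters than wasted steps, so at most $b$ accurate subjects remain unlabelled. There are at most $3b$ errors in all. ∎

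For example, let $q\ge n$, and suppose that any two clusters have variances differing by a factor of two or more on a fraction $\alpha$ of the responses. With high probability, the proportion of errors is at most $CK^5L^3(R+K)/(\alpha n)$.

### 4.2. Other mixtures and corrupted data

Assumption (M) does not require the $x_i$ to be observed. By conditioning on the factors, Theorem 3.1 applies to mixtures of factor analyzers [8] with cluster-specific diagonal noise. The assumption also allows an arbitrary positive noise multiplier for each subject, and so covers multivariate Student errors conditionally on their scales.

The proof of (2) is deterministic on an event that involves $E$ only. Hence an adversary may replace $b$ rows or columns after seeing the data. Provided the square minors of the resulting matrix are nonzero, (2) holds with $R+b$ in place of $R$.

## 5. Appendices

### 5.1. Properties of the noise

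Groups and weights depend on the data, so we need bounds that hold for all submatrices at once. Let $F_{zi}=|E_{zi}|-\sqrt{2/\pi}$.

**Lemma 5.1.** *There are an absolute constant $C_0\ge1$ and an event $\Omega$ of probability at least $1-(n+q)^{-3}$ on which the following hold for all nonempty $S$ and $H$, with $t=L(|S|+|H|)$.*

1. $\|E_{S,H}\|^2\vee\|F_{S,H}\|^2\le C_0t$.
2. $\frac12|S||H|-C_0t\le\|E_{S,H}\|_F^2\le2|S||H|+C_0t$.
3. *If $|S|\wedge|H|\ge C_0(j+L)$, then $\|E_{S,H}-Q\|_F^2\ge\frac14|S||H|$ for every $Q$ of rank at most $j$.*

*Proof.* Fix $S$ and $H$. Both matrices have independent centered sub-Gaussian entries. By the standard operator norm bound, each has norm at most $C(\sqrt{|S|}+\sqrt{|H|}+\sqrt{5t})$ outside an event of probability $2e^{-5t}$. The chi-square tail bounds give

$$\tfrac12|S||H|-10t\le\|E_{S,H}\|_F^2\le2|S||H|+15t$$

outside an event of probability $2e^{-5t}$.

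For the third property, it suffices to take the largest admissible $j$. The Euclidean norm of the $j$ largest singular values is a 1-Lipschitz function of $E_{S,H}$, with mean at most $\sqrt j(\sqrt{|S|}+\sqrt{|H|})$. It exceeds this value by $\sqrt{10t}$ with probability at most $e^{-5t}$. Admissibility gives

$$t\le2|S||H|/C_0,\qquad j(\sqrt{|S|}+\sqrt{|H|})^2\le4|S||H|/C_0 .$$

The remaining squared singular values therefore sum to at least $(1/2-68/C_0)|S||H|$. This is enough when $C_0\ge272$.

There are at most $e^t$ pairs $(S,H)$ with given sizes. The total failure probability is at most $7\sum_{j,j'\ge1}e^{-4L(j+j')}\le(n+q)^{-3}$. ∎

**Lemma 5.2.** *For nonnegative $a\in\mathbb R^q$ and $b\in\mathbb R^n$, put $\Theta(a,b)=\|a\|^2\|b\|_\infty^2+\|a\|_\infty^2\|b\|^2$. On $\Omega$,*

$$\|(ab^t)\circ E\|^2\vee\|(ab^t)\circ F\|^2\le32\,C_0L\,\Theta(a,b),$$

$$\tfrac12\|ab^t\|_F^2-C_0L\,\Theta(a,b)\le\|(ab^t)\circ E\|_F^2\le2\|ab^t\|_F^2+C_0L\,\Theta(a,b).$$

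*Proof.* Assume $a,b\ne0$. Let $j=\lceil\|a\|^2/\|a\|_\infty^2\rceil\le2\|a\|^2/\|a\|_\infty^2$, and define $j'$ likewise from $b$.

For a unit vector $f$, sort the coordinates of $a\circ f$ by decreasing modulus and cut them into blocks of size $j$. The Euclidean norms of the blocks sum to at most

$$\|a\circ f\|+\|a\circ f\|_1/\sqrt j\le2\|a\|_\infty .$$

Do the same on the column side, and apply property 1 to each pair of blocks. Both operator norms are then at most $4\|a\|_\infty\|b\|_\infty\sqrt{C_0L(j+j')}$, which gives the first claim.

For the second, apply property 2 to $S=\{z:a_z^2>h\}$ and $H=\{i:b_i^2>h'\}$. Then integrate over $0\le h<\|a\|_\infty^2$ and $0\le h'<\|b\|_\infty^2$. ∎

### 5.2. Balancing

**Lemma 5.3.** *If all square minors of $Y$ are nonzero, which holds almost surely, balancing terminates for every $G$. With probability at least $1-(n+q)^{-3}$, it takes polynomially many steps in $n$, $q$, $K$ and $\log\chi$, for all $G$ simultaneously.*

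*Proof.* Normalize $\max|Y|=1$, and consider

$$\Psi=\log\det(I+A^tA)-\omega g\sum_z\log w_z^2-\omega q\sum_i\log v_i^2 .$$

Initially $\Psi\le nq$. Multiplying a row or column of leverage $\lambda$ by $\sqrt h$ multiplies the determinant by $1-\lambda+h\lambda$. So each step decreases $\Psi$ by

$$\tau\log\frac\tau\lambda+(1-\tau)\log\frac{1-\tau}{1-\lambda}\ge(\sqrt\tau-\sqrt\lambda)^2\ge\frac\omega{12}.$$

By the Cauchy–Binet formula, $\det(I+A^tA)$ is $1$ plus the sum of the squares of all square minors of $A$. Its logarithm is thus at least $\varepsilon$ times the average of $\log(\det A_{S,H})^2$ over $|S|=|H|=q\wedge g$. We have $\varepsilon(q\wedge g)/q=\omega g$ and $\varepsilon(q\wedge g)/g=\omega q$. The weights therefore cancel, and

$$\Psi\ge\varepsilon\min_{|S|=|H|=q\wedge g}\log(\det Y_{S,H})^2 .$$

This proves termination.

Consider the ratio of a minor to the minor obtained by deleting its last row and column. Given all entries except the corner one, it is Gaussian with standard deviation at least $\min\sigma$, before normalization. By induction, all minors are almost surely nonzero.

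There are at most $2^{n+q}$ such ratios. All exceed $8^{-(n+q)}\min\sigma$ in modulus, outside an event of probability $4^{-(n+q)}\le(n+q)^{-3}$. In that case $\Psi\ge-2n\log(8^{n+q}\chi)$, which bounds the number of steps. ∎

Small leverages make the large singular values stable under deletion.

**Lemma 5.4.** *Suppose that all row and column leverages of $A$ are at most $2\varepsilon$, and that $A$ has $\rho$ singular values at least $1$. After deleting rows $S$ and columns $H$, at least $\rho-20\varepsilon(|S|+|H|)$ singular values are at least $3/4$.*

*Proof.* Let $U$ contain the left singular vectors with singular values at least $\gamma$, where $\gamma^2\ge3/4$. The leverage of row $z$ is at least $\frac37\|U_{z\cdot}\|^2$. Hence $\|U_{S,\cdot}\|_F^2\le\frac{14}3\varepsilon|S|$, and at most $20\varepsilon|S|$ singular values of $U_{S,\cdot}$ exceed $1/2$.

So the range of $U$ has a subspace of codimension at most $20\varepsilon|S|$ on which deleting $S$ retains at least a fraction $\sqrt3/2$ of the norm. Take its preimage under $A$ in the span of the corresponding right singular vectors. On this preimage, $\|A_{S^c,\cdot}f\|\ge\frac{\sqrt3}2\gamma\|f\|$.

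Apply this with $\gamma=1$. Deleting rows decreases $A^tA$, so it does not increase any column leverage. We can therefore apply the same argument to the transpose of $A_{S^c,\cdot}$, with $\gamma=\sqrt3/2$. ∎

### 5.3. The fit of an arbitrary group

Put

$$B=C_1KL(R+K)(n+q),$$

where $C_1\ge1$ is a sufficiently large absolute constant.

**Proposition 5.5.** *On $\Omega$, the fit of every group $G$ admits exceptional sets $S_0$ of rows and $H_0$ of columns with the following properties. Define $s_{zi}=\sigma_{zi}/u_{zi}$ for $z\notin S_0$ and $i\in G\setminus H_0$, and $s_{zi}=0$ otherwise. Then*

$$g|S_0|+q|H_0|\le B,\qquad\sum_{z\notin S_0,\ i\in G\setminus H_0}\frac{(\hat M^G_{zi}-M_{zi})^2}{u_{zi}^2}\le B,\qquad\|\hat s-s\|_F^2\le B.\tag{3}$$

*Moreover, for every set $S$ of rows and every $H\subset G$,*

$$\|s_{S,G}\|_F^2\ge\tfrac18g|S|-B,\qquad\tfrac18q|H|-B\le\|s_{\cdot,H}\|_F^2\le16q|H|+B.\tag{4}$$

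Note that the nonzero columns of $s$ within one cluster are positive multiples of each other. In particular, $\operatorname{rank}s\le K$.

*Proof.* Let $\rho=\operatorname{rank}\hat A$. A singular value $h$ contributes to the leverages through $h^2/(1+h^2)$. This quantity is at most $1$, and it lies in $[h^2/2,h^2]$ when $h\le1$. The stopping rule therefore gives

$$\tfrac12\omega g|S|-\rho\le\|P_{S,G}\|_F^2\le4\omega g|S|,\qquad\tfrac12\omega q|H|-\rho\le\|P_{\cdot,H}\|_F^2\le4\omega q|H|.\tag{5}$$

**Step 1: the exceptional sets.** On each cluster $k$ that meets $G$, factor $w_zv_i\sigma_{zi}=a_zb_i$, with positive vectors $a$ and $b$ that depend on $k$. On this cluster,

$$P_{zi}=a_zb_i(E_{zi}-Q_{zi}),\qquad Q_{zi}=\frac{\hat A_{zi}-w_zv_iM_{zi}}{a_zb_i},$$

and $\operatorname{rank}Q\le\rho+R$.

Set $m=\lceil C_0(\rho+R+L)\rceil$. Let $S_k$ index the $m$ largest $a_z$, and let $H_k$ index the $m$ largest $b_i$. If there are fewer than $m$ indices, take them all. Define $S_0=\bigcup_kS_k$ and $H_0=\bigcup_kH_k$, each of size at most $Km$. Let $a'$ and $b'$ be $a$ and $b$ with their coordinates in $S_0$ and $H_0$ set to zero.

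We claim that

$$\Theta(a',b')\le32\varepsilon.\tag{6}$$

We may assume $a',b'\ne0$, so that $|S_k|=|H_k|=m$. For $0\le h<\|a'\|_\infty^2$, the set $S(h)=\{z:a_z^2>h\}$ contains $S_k$. Property 3 of Lemma 5.1 thus applies to $S(h)\times H_k$. Together with (5), it gives

$$4\varepsilon m\ge\|P_{\cdot,H_k}\|_F^2\ge\|b'\|_\infty^2\int_0^{\|a'\|_\infty^2}\|(E-Q)_{S(h),H_k}\|_F^2\,dh\ge\frac m4\|b'\|_\infty^2\|a'\|^2 .$$

Exchanging rows and columns bounds the other half of $\Theta$, and (6) follows.

Let $N=\sqrt\omega\,s\circ E$ and $N'=\sqrt\omega\,s\circ F$. The squared operator norm of a matrix is at most the sum of those of its column blocks. So Lemma 5.2 and (6) give

$$\|N\|^2\vee\|N'\|^2\le1024\,C_0KL\varepsilon=\tfrac14.\tag{7}$$

Setting further coordinates to zero does not increase $\Theta$. The same lemma thus gives, for all $S$ and $H$,

$$\tfrac12\omega\|s_{S,H}\|_F^2-1\le\|N_{S,H}\|_F^2\le2\omega\|s_{S,H}\|_F^2+1.\tag{8}$$

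**Step 2: the selected rank.** So far the exceptional sets depend on $\rho$, which has not been bounded. Delete $S_0$ and $H_0$ from $A$. By (7), what remains is a matrix of rank at most $R$ plus a matrix of norm at most $1/2$. It has at most $R$ singular values as large as $3/4$.

Lemma 5.4 and $m\le2C_0(\rho+R+L)$ now yield

$$\rho\le R+40\varepsilon Km\le R+\frac{\rho+R+1}{50}.$$

Since $\rho$ is an integer, $\rho\le2R$. Consequently $m\le6C_0(R+1)L$, which gives the first bound in (3).

**Step 3: the means.** On the non-exceptional submatrix, $P-N$ has entries

$$w_zv_iM_{zi}-\hat A_{zi}=\sqrt\omega\,(M_{zi}-\hat M^G_{zi})/u_{zi}.$$

It has rank at most $3R$ and operator norm at most $3/2$, so its squared Frobenius norm is at most $7R$. As $1/\omega\le4096\,C_0KL(n+q)$, this proves the second bound in (3).

On the exceptional entries, $N$ vanishes. By (5), the squares of the entries of $P$ there sum to at most $8\varepsilon Km\le R+1$. Hence

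$$\|P-N\|_F^2\le8(R+1).\tag{9}$$

On every submatrix, (8) and (9) imply

$$\tfrac14\|P_{S,H}\|_F^2-C(R+1)\le\omega\|s_{S,H}\|_F^2\le4\|P_{S,H}\|_F^2+C(R+1).$$

With (5) and $\rho\le2R$, this proves (4).

**Step 4: the noise levels.** Write

$$|P|=\sqrt{2\omega/\pi}\,s+\Xi,\qquad\Xi=N'+(|P|-|N|).$$

The matrix $V=\Gamma-\sqrt{2\omega/\pi}\,s$ has rank at most $2K$. By the optimality of $\Gamma$,

$$\|V\|_F^2\le2\langle\Xi,V\rangle\le2\big(\sqrt{2K}\,\|N'\|+\|P-N\|_F\big)\|V\|_F .$$

By (7) and (9), $\|V\|_F^2\le C(R+K)$. Replacing $\Gamma$ by $|\Gamma|$ cannot increase the error, because $s\ge0$. This proves the last bound in (3). ∎

### 5.4. The tree

Proposition 5.5 controls errors relative to $u$, whereas the loss measures them relative to $\sigma$. The next lemma shows that $u$ is rarely much larger than $\sigma$ on a child, unless the split has more than halved some true cluster. Put $\delta=10^{-6}$ and $c_0=\sqrt\delta/32$.

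**Lemma 5.6.** *Work on $\Omega$ with the fit of a group $G$. Let $G'\subset G$ have directions of diameter at most $D$, and suppose that*

$$|G'\cap\mathcal C_k|\ge\tfrac12|G\cap\mathcal C_k|\quad\text{for every }k.\tag{10}$$

*Then, for every $H\subset G'$,*

$$\#\{(z,i):i\in H,\ \sigma_{zi}<c_0u_{zi}\}\le C(D^2q|H|+KB).$$

*Proof.* We may assume $B\le qg$, since the claim is otherwise trivial. Then (3) and (4) give $\|\hat s\|_F^2\le36qg$.

Let $e$ be the direction of one subject of $G'$, and let $S=\{z:e_z^2<\delta/q\}$. For $i\in G'$, the restriction of $e_i$ to $S$ has squared norm at most $2\delta|S|/q+2D^2$. Therefore

$$\|s_{S,G'}\|_F^2\le2\|\hat s_{S,G'}\|_F^2+2B\le144g(\delta|S|+D^2q)+2B.\tag{11}$$

On the other hand, (4) and (10) give, for every $k$,

$$\|s_{\cdot,G\cap\mathcal C_k}\|_F^2\le32q|G'\cap\mathcal C_k|+B\le256\|s_{\cdot,G'\cap\mathcal C_k}\|_F^2+257B .$$

All columns of $s$ in cluster $k$ put the same fraction of their squared norm on $S$. Multiplying by this fraction and summing over $k$, we obtain

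$$\tfrac18g|S|-B\le\|s_{S,G}\|_F^2\le256\|s_{S,G'}\|_F^2+257KB .$$

Insert (11). Since $256\cdot144\,\delta<1/16$, it follows that

$$|S|\le C(D^2q+KB/g).\tag{12}$$

Now discard the following entries $(z,i)$ with $i\in H$.

- Those with $z\in S$. By (12), there are at most $C(D^2q|H|+KB)$.
- Those with $|(e_i)_z-e_z|>\frac12\sqrt{\delta/q}$. There are at most $4D^2q|H|/\delta$.
- Those with $\|\hat s_{\cdot i}\|^2<q/64$. If $H'$ is the set of such columns, then (3) and (4) give $q|H'|/8-B\le q|H'|/32+2B$. So there are at most $32B$ such entries.
- Those with $|\hat s_{zi}-s_{zi}|>c_0$. There are at most $B/c_0^2$.

Every remaining entry has $\hat s_{zi}\ge\sqrt\delta/16=2c_0$. Hence it satisfies $\sigma_{zi}/u_{zi}\ge s_{zi}\ge c_0$. ∎

It remains to show that the tree survives with a small radius.

**Lemma 5.7.** *On $\Omega$, the radius selected in a round with root $W$ satisfies*

$$\eta^2\le\frac{640\,KTB}{q|W|}.$$

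*Proof.* Put $\eta_*^2=80TB/(\nu q)$, which is at least $1/q$. We must show $\eta\le2\eta_*$. This is clear if $\eta_*\ge1$. Otherwise the grid contains a radius in $(\eta_*,2\eta_*]$, so it suffices to prove that every $\eta\in(\eta_*,1]$ is successful.

In the fit of a node $G$, call subject $i$ *regular* if

$$\|s_{\cdot i}\|^2\ge q/16\qquad\text{and}\qquad\|\hat s_{\cdot i}-s_{\cdot i}\|^2\le\eta^2q/64 .$$

By (3) and (4), the number of irregular subjects is at most

$$\frac{16B}q+\frac{64B}{\eta^2q}\le\frac{80B}{\eta^2q}<\frac\nu T .$$

Let $f_k$ be the common unit direction of the nonzero columns of $s$ in cluster $k$. A regular subject of that cluster satisfies

$$\|e_i-f_k\|\le2\|\hat s_{\cdot i}-s_{\cdot i}\|/\|s_{\cdot i}\|\le\eta .$$

Every central subject is within $2\eta$ of a regular one, hence within $3\eta$ of some $f_k$. Assign it to such an $f_k$. Adjacent central subjects are assigned to vectors at distance at most $8\eta$, and there are at most $K$ such vectors. Every component thus has diameter at most $6\eta+8(K-1)\eta\le8K\eta$.

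Some cluster $\mathcal C_k$ has at least $2\nu$ subjects in $W$. Suppose that a node at depth $t<T$ contains at least $2\nu-t\nu/T$ of them. At least $2\nu-(t+1)\nu/T\ge\nu$ of these are regular. They lie within $2\eta$ of each other, so they are all central and belong to one component. This component meets both requirements for being a child. By induction, the tree reaches depth $T$. ∎

### 5.5. Proof of Theorem 3.1

**Running time.** Each round removes at least a fraction $1/(2K)$ of $W$. There are therefore at most $1+2K\log n$ rounds, and at most $CK^2L^2$ stored fits.

In any tree, the nodes at one depth are disjoint and have size at least $\nu$, so there are at most $2K$ of them. The total number of fits computed is thus at most $CK^3L^3$. Lemma 5.3 gives termination and the bound on the running time.

From now on we work on $\Omega$. Call an entry *resolved* if some stored fit has $u_{zi}\le\sigma_{zi}/c_0$.

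**Resolved entries.** The fit selected for a resolved entry also satisfies $u_{zi}\le\sigma_{zi}/c_0$, since it has the smallest resolution. If the entry is exceptional for that fit, its loss is at most $1$. Otherwise its loss is at most

$$c_0^{-2}\Big\{\frac{(\hat M^G_{zi}-M_{zi})^2}{u_{zi}^2}+(\hat s_{zi}-s_{zi})^2\Big\}.$$

By (3), each stored fit contributes at most $(1+2c_0^{-2})B$. The resolved entries therefore contribute at most $CK^2L^2B$ in total.

**Unresolved entries.** Consider one round, with branch $G_0\supset\dots\supset G_T$. For each $k$, the nonincreasing integer $|G_t\cap\mathcal C_k|$ can drop below half its previous value at most $1+\lfloor\log_2n\rfloor$ times. By the choice of $T$, some pair $(G_t,G_{t+1})$ satisfies (10).

The fit of $G_t$ is stored. Apply Lemma 5.6 to it, with $G'=G_{t+1}$, $D=8K\eta$ and $H=G_T$. By Lemma 5.7, the columns of $G_T$ contain at most

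$$C\Big(K^3TB\,\frac{|G_T|}{|W|}+KB\Big)$$

unresolved entries. Over the rounds, the sets $G_T$ partition the subjects, and

$$\sum_{\text{rounds}}\frac{|G_T|}{|W|}\le\sum_{j=1}^n\frac1j\le1+\log n .$$

Since $T\le CKL$, there are at most $CK^4L^2B$ unresolved entries. Each contributes at most $1$.

**Conclusion.** On $\Omega$,

$$\ell\le CK^4L^2B\le CK^5L^3(R+K)(n+q).$$

The events of Lemmas 5.1 and 5.3 hold together with probability at least $1-(n+q)^{-2}$. Since $\ell\le nq$ always, the bound also holds in expectation. ∎

### 5.6. Proof of Theorem 3.2

Let $\mathcal V_k\subset\mathbb R^{\mathcal C_k}$ be the span of the predictors in $J$ on cluster $k$. It has dimension $d_k$. Any matrix of rank at most $R(k)$ with rows in $\mathcal V_k$ is the mean matrix of an admissible $\beta_k$. Independently for each cluster, we use the following prior.

- If $q\ge d_k$, draw all $q$ rows independently from $N(0,\Pi)$, where $\Pi$ projects onto a fixed $R(k)$-dimensional subspace of $\mathcal V_k$.
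- If $q<d_k$, draw $R(k)$ rows independently from $N(0,\Pi)$, where $\Pi$ projects onto $\mathcal V_k$. Set the other rows to zero.

Each random row has a Gaussian posterior with covariance $\Pi/2$. Its $i$th entry has posterior variance $h=\Pi_{ii}/2\le1/2$. Whatever the estimate, the error is at least $\sqrt h/2$ with posterior probability at least $1/2$. So the posterior expected loss of this entry is at least $h/8=\Pi_{ii}/16$.

Summing over the entries of cluster $k$ gives a Bayes risk of at least

$$\tfrac1{16}R(k)\,(q\vee d_k)\ge\tfrac1{32}R(k)\,(q+d_k).$$

Summing over $k$ concludes the proof. ∎
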